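# WHICH OBJECTIVES CAN BE MINIMIZED OVER THE SOLUTIONS OF A SAMPLED MONOTONE VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a Lipschitz function $f$ over the solutions of a monotone variational inequality whose operator is known only through independent samples. The space is separable and uniformly smooth, the feasible set is bounded, and the sampled operators are monotone, demicontinuous and uniformly bounded. Accuracy is measured by means of approximate Minty solutions. We prove that every accuracy can be reached with a sample size independent of the distribution if and only if the ultrapower of $f$ is sequentially weakly lower semicontinuous. The sample size is bounded above and below in terms of one parameter, the barycentric dimension of $f$. This parameter vanishes for quasiconvex functions and is finite for some nonconvex functions with noncompact level sets. The upper bounds are applied to problems with a leader's variable.

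## 1. Introduction.

Let $V$ be a separable uniformly smooth Banach space, for instance a separable Hilbert space or $W^{1,p}(\Omega)$ with $1<p<\infty$. Let $\Gamma\subset V$ be a nonempty closed convex set of diameter at most $1$, and let $f:\Gamma\to\mathbb R$ be $1$-Lipschitz. We call an operator from $\Gamma$ to $V^*$ *admissible* if it is monotone, norm-to-weak continuous, and takes its values in the unit ball. The constants $1$ are only normalizations.

For an admissible $F$ and $\varepsilon\ge0$, the approximate Stampacchia and Minty solutions form the sets

$$T(\varepsilon)=\{y\in\Gamma:\ \langle F(y),y-z\rangle\le\varepsilon\ \ \forall z\in\Gamma\},$$

$$\widehat T(\varepsilon)=\{y\in\Gamma:\ \langle F(z),y-z\rangle\le\varepsilon\ \ \forall z\in\Gamma\}.$$

One has $T(\varepsilon)\subset\widehat T(\varepsilon)$, and $T(0)=\widehat T(0)$ is the nonempty solution set of the variational inequality ([10], Chapter III). We study the problem

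$$\text{(P)}\qquad \text{minimize } f(y)\ \text{ subject to } y\in T(0).$$

Put $\alpha(\varepsilon)=\inf_{T(\varepsilon)}f$, $\widehat\alpha(\varepsilon)=\inf_{\widehat T(\varepsilon)}f$ and $\alpha=\alpha(0)$.

The value $\alpha$ is unstable under perturbations of $F$. Lignola and Morgan [12] proposed to replace it by $\widehat\alpha(\varepsilon)$. For $\varepsilon>0$ and a weakly lower semicontinuous objective, they proved that the values $\widehat\alpha_n(\varepsilon)$ associated with operators $F_n$ converge to $\widehat\alpha(\varepsilon)$, provided $F_n$ converges to $F$ continuously from the weak to the strong topology.

That hypothesis can fail for one of the most common perturbations, sampling. Let $\Phi_1,\Phi_2,\dots$ be independent copies of a random admissible operator $\Phi$, and let

$$F(y)=\mathbb E\,\Phi(y),\qquad F_n=\frac1n(\Phi_1+\dots+\Phi_n).$$

The following example is adapted from [18].

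**Example 1.1.** Let $\Gamma$ be the ball of radius $1/2$ in $\ell_2$ and $\Phi(y)=(\xi_jy_j)_j$, where the $\xi_j$ are independent and uniform on $\{0,1\}$. Then $F(y)=y/2$ and $\widehat T(\varepsilon)=\{y\in\Gamma:\|y\|^2\le8\varepsilon\}$. Almost surely some coordinate $j$ is annihilated by all of $\Phi_1,\dots,\Phi_n$, and then $e_j/2$ solves the sampled inequality. For $f(y)=-\|y\|$ we get $\widehat\alpha_n(\varepsilon)=-1/2$ for every $n$, whereas $\widehat\alpha(\varepsilon)\to\alpha=0$ as $\varepsilon\to0$.

We ask for which objectives problem (P) can be approximated from samples, by any method, and how many samples are needed.

A *rule* is a measurable, possibly randomized, function of the operators $\Phi_1,\dots,\Phi_n$. It may depend on $\Gamma$, $f$ and the prescribed accuracy, but not on the law of $\Phi$. Let $n_{\rm val}(\varepsilon,\eta)$ be the least $n$ for which some rule returns a number $a$ satisfying

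$$\widehat\alpha(\varepsilon)-\eta\le a\le\alpha+\eta$$

with probability at least $3/4$, for every law of $\Phi$. Define $n_{\rm sol}(\varepsilon,\eta)$ in the same way for rules returning a point $\hat y\in\Gamma$ with

$$\operatorname{dist}(\hat y,\widehat T(\varepsilon))\le\eta,\qquad f(\hat y)\le\alpha+\eta .$$

Taking $a=f(\hat y)$ shows that $n_{\rm val}\le n_{\rm sol}$. Both numbers may be infinite.

The answer is expressed by the *barycentric dimension* $d_f(\eta)$ of Definition 2.1. It measures how much a probability on a level set of $f$ must be reweighted to bring its barycenter nearly back to that level set.

**Theorem 1.1.** *Under the assumptions above, the following are equivalent:*

a) *$n_{\rm sol}(\varepsilon,\eta)<\infty$ for all $\varepsilon,\eta>0$;*

b) *$n_{\rm val}(\varepsilon,\eta)<\infty$ for all $\varepsilon,\eta>0$;*

c) *$d_f(\eta)<\infty$ for all $\eta>0$;*

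d) *the ultrapower of $f$ is sequentially weakly lower semicontinuous.*

*If $V$ is a Hilbert space and $\varepsilon,\eta\in(0,1]$, then, with absolute constants $C,c>0$,*

$$n_{\rm val}(\varepsilon,\eta)\le C\,\frac{d_f(\eta)+1}{\varepsilon^2},\qquad n_{\rm sol}(\varepsilon,\eta)\le C\,\frac{d_f(\eta/2)+\log(2/\eta)}{\eta^2\varepsilon^2}.$$

*If moreover $\eta\le1/10$, $d_f(10\eta)>10$ and $\varepsilon\le c\eta/\log(1/\eta)$, then*

$$n_{\rm val}(\varepsilon,\eta)\ge c\,\frac{\eta\;d_f(10\eta)}{\varepsilon\log^2(1/\eta)} .$$

The bound for $n_{\rm val}$ is achieved by the regularized value $\widehat\alpha_n(\varepsilon/2)$ of [12]. So whenever any rule approximates the value at all accuracies, that one does. Example 1.1 shows that minimizers of the sampled problem need not approximate solutions, even for constant $f$, and we construct a different rule for them.

The upper and lower bounds are linear in the dimension. They differ in the scale at which it is evaluated and by factors depending on $\varepsilon$ and $\eta$. The upper bound for $n_{\rm val}$ is attained by some objectives (Example 3.1). We make no claim about computational cost.

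We know of no earlier characterization of this kind. Stochastic approximation finds one approximate Minty solution at a dimension-free rate [9], and rates are known for (P) with convex $f$ [8]. Finite-dimensional stochastic programs with equilibrium constraints are sampled in [19], and the Minty relaxation of (P) is treated algorithmically in [2]. For stochastic convex minimization, the failure of empirical minimizers and their dependence on the ambient dimension are established in [18], [6] and [4]. Integer feasible sets are studied in [5]. The closest analogue of our result is in binary classification, where a Helly number governs proper learning [3].

Our lower bound develops the random-subset construction of Feldman [6]. The rule for solutions combines median-of-means blocks [15], averaging over subsamples (see [20]), Maurey's sampling argument [17] and sample compression [13].

Section 2 introduces the barycentric dimension and proves that c) and d) are equivalent. Section 3 contains the upper and lower bounds. Section 4 adds a leader's variable and gives two examples.

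## 2. Approximate solutions and the barycentric dimension.

Fix a countable dense set $\Gamma_0\subset\Gamma$ and an enumeration of it. For an admissible operator $G$ put

$$\operatorname{gap}_G(y)=\sup_{z\in\Gamma}\langle G(z),y-z\rangle .$$

This function is convex and $1$-Lipschitz, and $\widehat T(\varepsilon)=\{\operatorname{gap}_F\le\varepsilon\}$. The supremum may be restricted to $\Gamma_0$.

A random admissible operator is one whose value at each point is a random vector. Its mean is admissible, by dominated convergence. The index $n$ in $T_n$, $\widehat T_n$, $\widehat\alpha_n$ refers to the operator $F_n$.

**Remark 2.1.** Let $\varepsilon>0$. As in the proof of Theorem 2.1 of [12], a point of $\widehat T_n(\varepsilon)$ can be moved slightly towards an exact solution so that its gap becomes less than $\varepsilon$. Therefore

$$\widehat\alpha_n(\varepsilon)=\inf\{f(w):\ w\in\Gamma_0,\ \operatorname{gap}_{F_n}(w)<\varepsilon\},$$

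and this is a random variable.

Let $\rho(n)$ be the supremum of $\mathbb E\|\frac1n\sum_{i\le n}X_i-\mathbb EX_1\|$ over independent identically distributed vectors $X_i$ in the unit ball of $V$. Define $\rho^*(n)$ likewise in $V^*$. Both sequences are nonincreasing, by Jensen's inequality.

The spaces $V$ and $V^*$ are superreflexive, so they have type greater than $1$ [16]. Hence $\rho(n)$ and $\rho^*(n)$ tend to $0$ as a power of $n$. Put

$$\kappa(s)=\min\{n:\rho(n)\le s\},\qquad\kappa^*(s)=\min\{n:\rho^*(n)\le s\}.$$

In a Hilbert space both numbers are at most $\lceil s^{-2}\rceil$. By translation, the bound $\rho(n)$ also applies to vectors with values in $\Gamma$.

We write $\bar\nu$ for the barycenter of a finitely supported probability $\nu$.

**Definition 2.1.** *For $\eta>0$, the barycentric dimension $d_f(\eta)\in[0,+\infty]$ is the infimum of the numbers $d\ge0$ with the following property. For every finitely supported probability $\mu$ on $\Gamma$ there is a probability $\nu\le e^d\mu$ such that*

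$$f(\bar\nu)\le\max_{\operatorname{supp}\mu}f+\eta .$$

A finite infimum is attained, because for each $\mu$ the measures $\nu$ range over a compact simplex. Also $d_f$ is nonincreasing, and $d_f(\eta)=0$ for $\eta\ge1$. The set $\{\bar\nu:\nu\le e^d\mu\}$ is a zonoid trimmed region of $\mu$ in the sense of [11].

**Proposition 2.1.** *Let $0<\eta\le1$.*

i) *If $f$ is quasiconvex, then $d_f(\eta)=0$.*

ii) *If $f=\min(f_1,\dots,f_M)$ with $f_i$ $1$-Lipschitz, then $d_f(\eta)\le\log M+\max_i d_{f_i}(\eta)$.*

iii) *Let $f(y)=\varphi(Ly,y)$, where $L$ is linear with values in a normed space, and $\varphi$ is $1$-Lipschitz in its first variable and quasiconvex in its second. If $L\Gamma$ is covered by $M$ balls of radius $\eta/2$, then $d_f(\eta)\le\log M$. In particular $d_f(\eta)\le m\log(1+4/\eta)$ for every $f$ when $\dim V=m$.*

iv) *Let $\Gamma$ lie in the unit ball of $\ell_2$, and let $f$ be the distance to the set of vectors with at most $s$ nonzero coordinates. Then $d_f(\eta)\le2s\log(1/\eta)$.*

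*Proof.* Let $t=\max_{\operatorname{supp}\mu}f$. For i), take $\nu=\mu$. For ii), condition $\mu$ on a set $\{f_i\le t\}$ of measure at least $1/M$ and apply the definition to $f_i$.

For iii), let $\nu$ be $\mu$ conditioned on the preimage of a ball which has measure at least $1/M$. Let $a$ be the center of that ball. Then $\varphi(a,\cdot)\le t+\eta/2$ on the support of $\nu$, hence at $\bar\nu$. Since $L\bar\nu$ lies in the ball, $f(\bar\nu)\le t+\eta$. The last assertion follows by taking $L$ to be the identity and using the volume bound for covering numbers.

For iv) we use the choice of a core familiar from the sunflower problem [1]. Let $I(y)$ be a set of $s$ coordinates of largest modulus. Write $y=y'+y''$, where $y'$ is the restriction of $y$ to $I(y)$, so that $\|y''\|=f(y)$. Choose a set $A$ of largest cardinality such that$$\mu\{A\subset I(y)\}\ge\eta^{2|A|}.$$

The empty set satisfies this inequality, and necessarily $|A|\le s$. Let $\nu$ be $\mu$ conditioned on $\{A\subset I(y)\}$, so that $\nu\le\eta^{-2s}\mu$.

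For $j\notin A$, maximality gives $\nu\{j\in I(y)\}<\eta^2$. By the Cauchy–Schwarz inequality, $|\mathbb E_\nu y'_j|^2\le\eta^2\,\mathbb E_\nu|y'_j|^2$. So the part of $\mathbb E_\nu y'$ outside $A$ has norm at most $\eta$. Since $\|\mathbb E_\nu y''\|\le t$, we get $f(\bar\nu)\le t+\eta$. ∎

The next lemma extracts a finite configuration from an objective of large dimension. It is the source of all the necessary conditions below.

**Lemma 2.1.** *Let $0<\sigma\le1$, $d<d_f(\sigma)$, and let $M,k$ be positive integers with $M(M+1)<e^d$ and $\rho(k)\le\sigma/8$. There are a value $t$ of $f$ and points $w_0,\dots,w_M\in\Gamma$ such that:*

1) *$f(w_j)\le t$ for $1\le j\le M$;*

2) *for every $z\in\Gamma$ with $f(z)\le t+\sigma/4$ there is $A\subset\{1,\dots,M\}$ with $|A|<2k$ and*

$$\operatorname{dist}\big(z,\operatorname{conv}\{w_j:\ 0\le j\le M,\ j\notin A\}\big)\ge\sigma/8 .$$

*Proof.* Since $d<d_f(\sigma)$, there is a finitely supported $\mu$ such that, with $t=\max_{\operatorname{supp}\mu}f$, we have $f>t+\sigma$ on the compact convex set

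$$Z=\{\bar\nu:\ \nu\le e^d\mu\}.$$

Put $w_0=\bar\mu\in Z$.

If $f(y)\le t+\sigma/2$, then $\operatorname{dist}(y,Z)\ge\sigma/2$. Choose a closed half-space $H_y\supset Z$ with $\operatorname{dist}(y,H_y)\ge\sigma/2$. We have

$$\mu(V\setminus H_y)<e^{-d}.\tag{1}$$

Otherwise $\mu$ conditioned on $V\setminus H_y$ would have its barycenter both in $Z$ and outside $H_y$.

Draw $w_1,\dots,w_M$ independently from $\mu$. For $I=(i_1,\dots,i_k)\in\{0,\dots,M\}^k$ put $y_I=\frac1k\sum_l w_{i_l}$. Call $I$ *bad* if $f(y_I)\le t+\sigma/2$ and at least $k$ indices $j\ge1$ not occurring in $I$ satisfy $w_j\notin H_{y_I}$.

Those $w_j$ are independent of $y_I$. By (1), $I$ is bad with probability at most $(Me^{-d})^k$. Since $(M+1)^k(Me^{-d})^k<1$, we can fix a realization with no bad $I$. Property 1) holds.

Let $f(z)\le t+\sigma/4$ and $\Delta=\operatorname{conv}\{w_0,\dots,w_M\}$. If $\operatorname{dist}(z,\Delta)\ge\sigma/8$, take $A=\emptyset$.

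Otherwise choose $u\in\Delta$ with $\|u-z\|<\sigma/8$. Sampling $k$ indices according to the convex weights of $u$ shows that $\|y_I-u\|\le\rho(k)\le\sigma/8$ for some $I$. Thus $\|y_I-z\|\le\sigma/4$ and $f(y_I)\le t+\sigma/2$.

Put $A=\{j\ge1:w_j\notin H_{y_I}\}$. Since $I$ is not bad, $|A|<2k$. The remaining points, including $w_0$, lie in $H_{y_I}$, and $\operatorname{dist}(z,H_{y_I})\ge\sigma/4$. ∎

We also need a uniform form of the classical Banach–Saks property.

**Lemma 2.2.** *Let $(u_j)$ be a weakly null sequence in the unit ball of a uniformly smooth space, and let $\gamma>0$. There are $R>0$ and a subsequence, still denoted $(u_j)$, such that*

$$\Big\|\sum_j a_ju_j\Big\|\le R\max_ja_j+\gamma$$

*for all finitely supported $a_j\ge0$ with sum $1$.*

*Proof.* Let $x^*$ denote the norming functional of $x\ne0$. By uniform smoothness there is $R>1$ such that

$$\|x+u\|\le\|x\|+\langle x^*,u\rangle+\gamma/2\qquad\text{if }\|x\|\ge R-1,\ \|u\|\le1 .$$

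Choose the subsequence inductively so that each new term $u$ satisfies $\langle x^*,u\rangle\le\gamma/2$ for each of the finitely many nonzero sums $x$ of distinct earlier terms.

Induction on $|A|$ then gives $\|\sum_{j\in A}u_j\|\le R+\gamma|A|$ for every finite $A$. Apply this to $A=\{j:a_j>s\}$ and integrate over $0<s<\max_ja_j$. ∎

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and let $\widetilde V$ be the corresponding ultrapower of $V$ (see [7]). It is uniformly smooth, hence reflexive. The classes of sequences in $\Gamma$ form a closed convex set $\widetilde\Gamma$ of diameter at most $1$.

The *ultrapower of $f$* is the $1$-Lipschitz function on $\widetilde\Gamma$ given by

$$\tilde f([y^n])=\lim_{\mathcal U}f(y^n).$$

It extends $f$, so its sequential weak lower semicontinuity implies that of $f$.

**Theorem 2.1.** *The dimension $d_f(\eta)$ is finite for every $\eta>0$ if and only if $\tilde f$ is sequentially weakly lower semicontinuous on $\widetilde\Gamma$.*

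*Proof.* Suppose that all the dimensions are finite. Let $Y_j=[y_j^n]$ converge weakly to $Y$, with $\tilde f(Y_j)<t$ for all $j$. It suffices to prove $\tilde f(Y)\le t$.

Fix $\eta,\gamma>0$, put $d=d_f(\eta)$, and pass to the subsequence given by Lemma 2.2 for $Y_j-Y$. For fixed $M$, the set of $n$ such that $f(y_j^n)<t$ for all $j\le M$ belongs to $\mathcal U$. For these $n$, Definition 2.1 gives convex weights $a_j^n\le e^d/M$ with

$$f\Big(\sum_{j\le M}a_j^ny_j^n\Big)\le t+\eta .$$

Their limits $a_j$ along $\mathcal U$ satisfy $\tilde f(\sum_ja_jY_j)\le t+\eta$. Therefore $\tilde f(Y)\le t+\eta+Re^d/M+\gamma$. Let $M\to\infty$, and then $\eta,\gamma\to0$.

Conversely, suppose that $d_f(\sigma)=\infty$, and put $k=\kappa(\sigma/8)$. For every $M$, Lemma 2.1 gives $t_M$ and $w_0^M,\dots,w_M^M$.

Let $z$ be the average of $\ell>16k/\sigma$ of the points $w^M_1,\dots,w^M_M$, with distinct indices. If $|A|<2k$, replacing the terms with indices in $A$ by $w_0^M$ moves $z$ by less than $\sigma/8$. Property 2) therefore forces $f(z)>t_M+\sigma/4$.

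Put $t=\lim_{\mathcal U}t_M$ and $Y_j=[(w_j^M)_{M\ge j}]$. Then $\tilde f(Y_j)\le t$, while $\tilde f\ge t+\sigma/4$ at every average of more than $16k/\sigma$ terms $Y_j$ with distinct indices. A subsequence converges weakly to some $Y\in\widetilde\Gamma$. By Lemma 2.2, one of these averages is within $\sigma/8$ of $Y$. Hence $\tilde f(Y)\ge t+\sigma/8$, and $\tilde f$ is not sequentially weakly lower semicontinuous. ∎

**Example 2.1.** Let $\Gamma$ be the ball of radius $1/2$ in a Hilbert space.

i) Let $f(y)=-\|y\|$, and let $\mu$ be uniform on the points $(\pm1,\dots,\pm1)/(2\sqrt m)$ of an $m$-dimensional subspace. For $\nu\le e^d\mu$, a unit vector $u$ and $\lambda>0$, Jensen's inequality gives

$$\exp(\lambda\langle u,\bar\nu\rangle)\le e^d\exp(\lambda^2/(8m)).$$

Hence $\|\bar\nu\|\le\sqrt{d/(2m)}$, and so $d_f(1/4)\ge m/8$. In infinite dimension, $d_f(1/4)=\infty$.

ii) Weak lower semicontinuity of $f$ itself is not sufficient. Take an orthonormal family $\{c_M,e_{M,j}:1\le j\le M<\infty\}$ and put

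$$W=\{0\}\cup\{(c_M+e_{M,j})/4:\ 1\le j\le M<\infty\}.$$

The set $W$ is weakly compact, so $f=\operatorname{dist}(\cdot,W)$ is weakly lower semicontinuous. If $\mu$ is uniform on the $M$-th block and $\nu\le e^d\mu$, then $f(\bar\nu)\ge(1-e^d/M)/4$. Thus $d_f(1/8)=\infty$.

## 3. Approximate solutions under random perturbations.

Put $D_n(z)=\|F_n(z)-F(z)\|$. By Example 1.1, $\sup_zD_n(z)$ need not tend to zero. We shall only use estimates at a fixed point $z$.

**Lemma 3.1.** *Let $z\in\Gamma$, and let $\mathbb Q$ be a probability with $\mathbb Q\le e^u\,\mathbb P$. Then*

$$\mathbb E_{\mathbb Q}D_n(z)\le\rho^*(n)+\sqrt{2u/n}.$$

*In particular, for $0<\delta<1$, the variable $D_n(z)$ exceeds $\rho^*(n)+\sqrt{2\log(1/\delta)/n}$ with probability at most $\delta$.*

*Proof.* Changing one observation changes $D=D_n(z)$ by at most $2/n$. The bounded differences inequality [14] gives $\mathbb Ee^{\lambda(D-\mathbb ED)}\le e^{\lambda^2/(2n)}$ for $\lambda>0$. By Jensen's inequality,

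$$\lambda(\mathbb E_{\mathbb Q}D-\mathbb ED)\le u+\lambda^2/(2n).$$

Optimize in $\lambda$ and use $\mathbb ED\le\rho^*(n)$. The last assertion follows by conditioning on the event in question. ∎

We begin with the regularized values.

**Theorem 3.1.** *Let $\varepsilon,\eta>0$, $0<\delta<1$, $d_f(\eta)\le d<\infty$, and*

$$\theta=\rho^*(n)+\sqrt{2(d+\log(1/\delta))/n}.$$

i) *With probability at least $1-\delta$, $\ \widehat\alpha_n(\varepsilon)\ge\widehat\alpha(\varepsilon+\theta)-\eta$.*

ii) *If $\theta\le\varepsilon$, then with probability at least $1-\delta$, $\ \widehat\alpha_n(\varepsilon)\le\alpha(\varepsilon-\theta)$.*

*Proof.* i) Put $t=\widehat\alpha(\varepsilon+\theta)-\eta$ and suppose that $\mathbb P\{\widehat\alpha_n(\varepsilon)<t\}>\delta$. On this event let $Y$ be the first point of $\Gamma_0$ with $\operatorname{gap}_{F_n}(Y)<\varepsilon$ and $f(Y)<t$. It exists by Remark 2.1.

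There is a smaller event $E$ with $\mathbb P(E)\ge\delta$ on which $Y$ takes finitely many values. Let $\mu$ be the law of $Y$ given $E$. Definition 2.1 provides $\nu\le e^d\mu$ with

$$f(\bar\nu)<t+\eta=\widehat\alpha(\varepsilon+\theta).\tag{2}$$

Let $\mathbb Q$ have density $\nu(Y)/(\mu(Y)\mathbb P(E))$ on $E$ and zero elsewhere. This density is at most $e^d/\delta$, and $Y$ has law $\nu$ under $\mathbb Q$. For each fixed $z\in\Gamma$, Lemma 3.1 gives

$$\langle F(z),\bar\nu-z\rangle=\mathbb E_{\mathbb Q}\langle F(z),Y-z\rangle\le\varepsilon+\mathbb E_{\mathbb Q}D_n(z)\le\varepsilon+\theta .$$

Thus $\bar\nu\in\widehat T(\varepsilon+\theta)$, which contradicts (2).

ii) Fix $y\in T(\varepsilon-\theta)$. With probability at least $1-\delta$ we have $D_n(y)\le\theta$, and then $y\in T_n(\varepsilon)\subset\widehat T_n(\varepsilon)$. So $\mathbb P\{\widehat\alpha_n(\varepsilon)>f(y)\}\le\delta$. Let $f(y)$ decrease to $\alpha(\varepsilon-\theta)$. ∎

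The point $\bar\nu$ in this proof depends on the unknown law. To obtain a point from the data, we replace that law by a law on subsamples.

Let $\varepsilon,\eta\in(0,1]$, $0<\delta<1$ and $d_f(\eta/2)\le d<\infty$. Put

$$r=\eta/3,\qquad b=\kappa^*(\varepsilon/80),\qquad k=\kappa(r/2),$$

$$m=\lceil8(d+\log(4/r))\rceil,\qquad N=\max\{10km,\ \lceil54\log(3/\delta)\rceil\}.$$

The rule uses $n=bN$ observations and has three steps.

1) Split the sample into $N$ blocks of size $b$. Let $G_i$ be the mean operator of block $i$, and let $K_i=\{y\in\Gamma:\operatorname{gap}_{G_i}(y)\le\varepsilon/2\}$.

2) For $J=(j_1,\dots,j_m)\in\{1,\dots,N\}^m$, consider the points of $\Gamma_0$ that belong to $K_{j_l}$ for more than $m/2$ positions $l$. If there are any, call $J$ *regular*, and let $y_J$ be the first of them whose $f$-value is within $\eta/4$ of the infimum of $f$ over them. Otherwise let $y_J$ be the first point of $\Gamma_0$.

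3) Let $t$ be the least number such that the set $\mathcal J$ of regular $J$ with $f(y_J)\le t$ contains at least half of all tuples. Apply Definition 2.1 to the law of $y_J$ for $J$ uniform in $\mathcal J$. This gives convex weights $(\nu_J)_{J\in\mathcal J}$ such that

$$\nu_J\le2e^dN^{-m},\qquad\hat y:=\sum_{J\in\mathcal J}\nu_Jy_J,\qquad f(\hat y)\le t+\eta/2 .\tag{3}$$

Return $\hat y$. If fewer than half of the tuples are regular, return the first point of $\Gamma_0$.

Only countably many laws can occur in step 3. Fixing one choice of weights for each makes the rule measurable.

**Theorem 3.2.** *With these parameters, and for every law of $\Phi$, with probability at least $1-\delta$,*

$$\operatorname{dist}(\hat y,\widehat T(\varepsilon))\le\eta\qquad\text{and}\qquad f(\hat y)\le\alpha(\varepsilon/8)+\eta .$$

*Proof.* We use twice the following consequence of Hoeffding's inequality.

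$(*)$ If $B\subset\{1,\dots,N\}$ and $|B|\ge3N/4$, the fraction of tuples $J$ with at most $m/2$ entries in $B$ is at most $e^{-m/8}$.

*The objective.* Choose $y^\bullet\in T(\varepsilon/8)$ with $f(y^\bullet)\le\alpha(\varepsilon/8)+\eta/8$. Choose $y^\circ\in\Gamma_0$ within $\min(\varepsilon,\eta)/8$ of $y^\bullet$.

By Markov's inequality, $\|G_i(y^\bullet)-F(y^\bullet)\|\le\varepsilon/4$ with probability at least $19/20$. In that case monotonicity gives $\operatorname{gap}_{G_i}(y^\bullet)\le3\varepsilon/8$, so $y^\circ\in K_i$.

By Hoeffding's inequality, outside an event of probability at most $e^{-2N/25}$, at least $3N/4$ of the sets $K_i$ contain $y^\circ$. By $(*)$, at least half of the tuples are then regular and satisfy $f(y_J)\le f(y^\circ)+\eta/4$. Hence $t\le\alpha(\varepsilon/8)+\eta/2$, and (3) gives the bound on $f(\hat y)$.

*Test sets.* Call $v\in\Gamma$ *far* if $\operatorname{dist}(v,\widehat T(\varepsilon))>2r$. For such a $v$, the weakly compact convex set $B_v=\{y\in\Gamma:\|y-v\|\le2r\}$ does not meet $\widehat T(\varepsilon)$.

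By compactness there are $z_1,\dots,z_h\in\Gamma$ with $\max_l\langle F(z_l),y-z_l\rangle>\varepsilon$ for all $y\in B_v$. Separation in $\mathbb R^h$ gives convex weights $\lambda_l$ such that

$$\psi_v(y):=\sum_l\lambda_l\langle F(z_l),y-z_l\rangle>\varepsilon\qquad\text{for all }y\in B_v .$$

Fix these choices for every far $v$, independently of the sample. The convex set $C_v=\{y\in\Gamma:\psi_v(y)\le\varepsilon\}$ contains $\widehat T(\varepsilon)$, and $\operatorname{dist}(v,C_v)\ge2r$.

Say that block $i$ *agrees with* $v$ if

$$\sum_l\lambda_l\|G_i(z_l)-F(z_l)\|\le\varepsilon/2 .$$

For fixed $v$ this has probability at least $39/40$, by Markov's inequality. It implies $K_i\subset C_v$.

*Misleading families are rare.* For a family $\mathbf J=(J^1,\dots,J^k)$ of tuples, put $v_{\mathbf J}=\frac1k\sum_ly_{J^l}$. Call $\mathbf J$ *misleading* if $v_{\mathbf J}$ is far and more than $N/4$ blocks disagree with it.

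For fixed $\mathbf J$, the point $v_{\mathbf J}$ takes countably many values and depends on at most $km\le N/10$ blocks. Condition on these blocks. If $\mathbf J$ is misleading, more than $3N/20$ of the other blocks disagree, while the expected number is at most $N/40$. By Hoeffding's inequality this has probability at most $e^{-N/32}$.

By Markov's inequality, outside an event of probability at most $2(2e^d)^ke^{-N/32}$,

$$\text{the fraction of misleading families is less than }\tfrac12(2e^d)^{-k}.\tag{4}$$

*The distance.* Fix a sample for which the first part of the proof applies and (4) holds. Suppose that $\operatorname{dist}(\hat y,\widehat T(\varepsilon))>3r$.

Draw $J^1,\dots,J^k$ independently with the weights $\nu_J$. Since $\rho(k)\le r/2$, we have $\|v_{\mathbf J}-\hat y\|\le r$ with probability at least $1/2$. By (3) and (4), $\mathbf J$ is misleading with probability less than $1/2$. So there is a family which is not misleading and whose average $v$ satisfies $\|v-\hat y\|\le r$.

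This $v$ is far. Therefore at least $3N/4$ blocks agree with it, and

$$\operatorname{dist}(\hat y,C_v)\ge r.\tag{5}$$

Let $J$ be regular and have more than $m/2$ entries that agree with $v$. Then $y_J\in K_i$ for one such entry $i$, so $y_J\in C_v$. By $(*)$ and (3), the total weight of the tuples with $y_J\notin C_v$ is at most $2e^de^{-m/8}\le r/2$. Convexity of $C_v$ gives $\operatorname{dist}(\hat y,C_v)\le r/2$, which contradicts (5).

Finally, $\log(2e^d)\le m/8$ and $km\le N/10$. The two exceptional events have total probability at most

$$e^{-2N/25}+2e^{N/80-N/32}\le3e^{-N/54}\le\delta .\qquad∎$$

We now show that no rule avoids the dependence on $d_f$, even for the value alone. The operators used in the proof are gradients of convex functions.

**Theorem 3.3.** *Let $0<\eta\le1/10$, $d_f(10\eta)>10$ and $0<\varepsilon\le\eta/(13\log(7/\eta))$. Then*

$$n_{\rm val}(\varepsilon,\eta)\ \ge\ \frac{\eta\;d_f(10\eta)}{500\,\varepsilon\,\log(7/\eta)\,\log(4\kappa(\eta))}.$$

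*In particular $n_{\rm val}(\varepsilon,\eta)=\infty$ if $d_f(10\eta)=\infty$.*

*Proof.* Put $\sigma=10\eta$ and take $10\le d<d_f(\sigma)$. Let

$$M=\lfloor e^{d/2}\rfloor-1,\qquad k=\kappa(\eta),\qquad p=\frac1{4k},\qquad q=\frac{13\,\varepsilon\log(7/\eta)}{\eta}\le1 .$$

Then $M(M+1)<e^d$ and $\log(M/2)\ge d/3$. Let $t,w_0,\dots,w_M$ be given by Lemma 2.1.

*The operators.* Let $h$ be the convex function on $[0,\infty)$ with $h(0)=0$ and $h'(u)=\min(1,8u/\sigma)$. Note that $h(\sigma/8)=\sigma/16$. For $S\subset\{1,\dots,M\}$ put

$$K_S=\operatorname{conv}(\{w_0\}\cup\{w_j:j\in S\}),\qquad\varphi_S(y)=h(\operatorname{dist}(y,K_S)).$$

The function $\varphi_S$ is convex and $1$-Lipschitz on $V$, and its derivative is zero on $K_S$.

If $y\notin K_S$ and $w$ is a nearest point of $K_S$, every subgradient of the distance at $y$ is a norming functional of $y-w$. It is therefore unique. So $\varphi_S$ is Gâteaux differentiable everywhere. The derivative of a continuous Gâteaux differentiable convex function is monotone and norm-to-weak$^*$ continuous. Hence $\nabla\varphi_S$ is admissible.

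Define a law $P_0$ as follows. With probability $1-q$ the observation is *blank* and $\Phi=0$. With probability $q$ we have $\Phi=\nabla\varphi_S$, where $S$ contains each index independently with probability $p$. For $1\le j\le M$, define $P_j$ in the same way, except that $j$ is always put in $S$.

*The values.* Under $P_j$ we have $F(w_j)=0$, so $\alpha\le t$.

Under $P_0$ we have $F=\nabla\varphi$, where $\varphi=q\,\mathbb E\varphi_S$ is $q$-Lipschitz and $\varphi(w_0)=0$. Let $f(z)\le t+\sigma/4$, and take the set $A$ of Lemma 2.1. With probability at least $1-2kp=1/2$ the set $S$ misses $A$, and then $\operatorname{dist}(z,K_S)\ge\sigma/8$. Therefore

$$\varphi(z)\ge q\sigma/32 .\tag{6}$$

On the other hand, let $z\in\widehat T(\varepsilon)$ and $z_s=z+s(w_0-z)$. Since $z-z_s=s(z-w_0)$, we have $\langle F(z_s),z-w_0\rangle\le\min(q,\varepsilon/s)$ for $0<s\le1$. Integrating, and splitting the integral at $s=\sigma/64$,

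$$\varphi(z)\le\frac{q\sigma}{64}+\varepsilon\log\frac{64}\sigma\le\frac{q\sigma}{64}+\frac{q\sigma}{130}<\frac{q\sigma}{32}.$$

Comparison with (6) shows that, under $P_0$,

$$\widehat\alpha(\varepsilon)\ge t+\sigma/4=t+\tfrac52\eta .$$

Suppose that a rule with $n$ observations has the required accuracy. The event $\{a\le t+\eta\}$ then has probability at least $3/4$ under each $P_j$, and at most $1/4$ under $P_0$. So the total variation distance between $P_0^n$ and $\frac1M\sum_jP_j^n$ is at least $1/2$.

*The distance between the laws.* The distance can only increase if we reveal which observations are blank and, for the others, the sets $S$. The blank positions have the same law under all the $P_j$. Condition on them, and let $B$ be the number of nonblank observations. The likelihood ratio of the mixture with respect to $P_0^n$ is

$$\Lambda=\frac1M\sum_{j=1}^Mp^{-B}\,\mathbf 1\{j\text{ belongs to all }B\text{ sets}\}.$$

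Under $P_0^n$ the $M$ summands are conditionally independent, with mean $1$ and variance at most $p^{-B}$. So the conditional total variation distance is at most $\frac12(p^{-B}/M)^{1/2}$.

Since $B>12nq$ has probability at most $1/12$,

$$\frac12\le\frac1{12}+\frac12\left(\frac{(4k)^{12nq}}M\right)^{1/2}.$$

Thus $(4k)^{12nq}\ge M/2$, and $n\ge d/(36\,q\log(4k))$. Substitute the value of $q$ and let $d$ increase to $d_f(\sigma)$. ∎

*Proof of Theorem 1.1.* Theorem 3.2 shows that c) implies a), and a) implies b) because $n_{\rm val}\le n_{\rm sol}$. If $d_f(\sigma)=\infty$, then $\sigma<1$, and Theorem 3.3 with $\eta=\sigma/10$ contradicts b). Conditions c) and d) are equivalent by Theorem 2.1.

Now take $\delta=1/8$ in Theorem 3.1, and choose $n$ so that $\theta\le\varepsilon/2$. With probability at least $3/4$,

$$\widehat\alpha(\varepsilon)-\eta\le\widehat\alpha_n(\varepsilon/2)\le\alpha .$$

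Consequently

$$n_{\rm val}(\varepsilon,\eta)\le\max\Big\{\kappa^*(\varepsilon/4),\ \big\lceil32(d_f(\eta)+\log8)/\varepsilon^2\big\rceil\Big\}.$$

The Hilbert space estimates follow from this inequality and Theorems 3.2 and 3.3, since $\kappa(s),\kappa^*(s)\le\lceil s^{-2}\rceil$. ∎

**Example 3.1.** The upper bound for $n_{\rm val}$ cannot be improved, as a function of $d_f$ and $\varepsilon$, beyond an absolute constant. Let $M\ge2$, $\varepsilon\le1/32$ and $\eta\le1/8$. On the ball of radius $1/2$ in $\mathbb R^M\times\mathbb R^M$ consider

$$f(u,w)=-\max_ju_j,\qquad\Phi(u,w)=\big((\xi_jw_j)_j,\,(-\xi_ju_j)_j\big),$$

where the $\xi_j$ are independent signs. By Proposition 2.1, $d_f(\eta)\le\log M$.

Under $P_0$ let every $\xi_j$ have mean $\tau=16\varepsilon$. Then $\operatorname{gap}_F(y)=\tau\|y\|/2$ and $\widehat\alpha(\varepsilon)=-1/8$. Under $P_j$ change the mean of $\xi_j$ to zero. Then $F(e_j/2,0)=0$ and $\alpha=-1/2$.

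Under $P_0^n$, the likelihood ratios of the laws $P_j^n$ are independent, with second moment $(1-\tau^2)^{-n}\le e^{2n\tau^2}$. As in the proof of Theorem 3.3, an accurate rule needs $\frac12(e^{2n\tau^2}/M)^{1/2}\ge\frac12$. Hence

$$n_{\rm val}(\varepsilon,\eta)\ge\frac{\log M}{512\,\varepsilon^2}.$$

## 4. Applications.

Let $U$ be a compact metric space, and let $f:U\times\Gamma\to\mathbb R$ be $1$-Lipschitz in each variable. Let $\Phi(x,\cdot)$ be a random admissible operator for each $x\in U$, and assume that

$$\|\Phi(x,y)-\Phi(x',y)\|\le\operatorname{dist}(x,x')\qquad\text{for all }x,x'\in U,\ y\in\Gamma .$$

Write $T(x,\varepsilon)$, $\widehat T(x,\varepsilon)$ and $\widehat T_n(x,\varepsilon)$ for the corresponding sets. Following [12], we consider

$$\text{(P}'\text{)}\qquad\text{minimize }f(x,y)\ \text{ subject to }x\in U,\ y\in T(x,0).$$

From now on $\alpha$ denotes its value, and

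$$\widehat\alpha(\varepsilon)=\inf_{x\in U}\ \inf_{y\in\widehat T(x,\varepsilon)}f(x,y),\qquad\widehat\alpha_n(\varepsilon)=\inf_{x\in U}\ \inf_{y\in\widehat T_n(x,\varepsilon)}f(x,y).$$

As in Remark 2.1, $\widehat\alpha_n(\varepsilon)$ is a random variable for $\varepsilon>0$. Put $d(\eta)=\sup_xd_{f(x,\cdot)}(\eta)$.

**Remark 4.1.** If $\operatorname{dist}(x,x')\le\gamma$, then $d_{f(x,\cdot)}(\eta+2\gamma)\le d_{f(x',\cdot)}(\eta)$. By compactness of $U$, the numbers $d(\eta)$ are all finite exactly when each $f(x,\cdot)$ satisfies condition d) of Theorem 1.1.

By Theorem 3.3, this condition is necessary for approximating, uniformly in the law, the optimal value associated with each fixed $x$. We do not claim that it is necessary for approximating the single number $\alpha$.

**Theorem 4.1.** *Let $\varepsilon,\eta\in(0,1]$, $0<\delta<1$ and $d(\eta/2)<\infty$. Let $U_0$ be a finite $\min(\varepsilon/8,\eta)$-net of $U$.*

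i) *Suppose that*

$$\rho^*(n)+\sqrt{2\big(d(\eta)+\log(2|U_0|/\delta)\big)/n}\le\varepsilon/2 .$$

*Then, with probability at least $1-\delta$,*

$$\widehat\alpha(2\varepsilon)-2\eta\le\widehat\alpha_n(\varepsilon)\le\alpha .$$

ii) *Apply the rule of Theorem 3.2 at every $x\in U_0$, on the same sample, with $d=d(\eta/2)$ and with $\delta/|U_0|$ in place of $\delta$. Among the resulting pairs, let $(\hat x,\hat y)$ have the least objective value. Then, with probability at least $1-\delta$,*

$$\operatorname{dist}(\hat y,\widehat T(\hat x,\varepsilon))\le\eta,\qquad f(\hat x,\hat y)\le\alpha+2\eta .$$

*In a Hilbert space, the number of observations used in* ii) *is at most*

$$\frac C{\varepsilon^2}\left(\frac{d(\eta/2)+\log(2/\eta)}{\eta^2}+\log\frac{|U_0|}\delta\right).$$

*Proof.* For $x\in U$ let $x_0$ be a nearest point of $U_0$.

i) Apply Theorem 3.1 i), with $9\varepsilon/8$ in place of $\varepsilon$, at every point of $U_0$. With probability at least $1-\delta/2$, we have $f(x_0,\cdot)\ge\widehat\alpha(2\varepsilon)-\eta$ on $\widehat T_n(x_0,9\varepsilon/8)$ for all $x_0\in U_0$. The lower estimate follows, since

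$$\widehat T_n(x,\varepsilon)\subset\widehat T_n(x_0,9\varepsilon/8)\qquad\text{and}\qquad f(x,\cdot)\ge f(x_0,\cdot)-\eta .$$

For each feasible pair $(x,y)$ of (P$'$), Lemma 3.1 gives $\mathbb P\{\widehat\alpha_n(\varepsilon)>f(x,y)\}\le\delta/2$. Let $f(x,y)$ decrease to $\alpha$.

ii) With probability at least $1-\delta$, the conclusion of Theorem 3.2 holds at every point of $U_0$. If $(x,y)$ is feasible for (P$'$), then $y\in T(x_0,\varepsilon/8)$. Therefore

$$f(\hat x,\hat y)\le f(x_0,y)+\eta\le f(x,y)+2\eta .$$

Take the infimum over $(x,y)$. The sample size is read off from the definitions of $b$ and $N$. ∎

**Corollary 4.1.** *Suppose that $d(\eta)<\infty$ for every $\eta>0$. There are sequences $\varepsilon_n\to0$ and $\eta_n\to0$, independent of the law of $\Phi$, such that almost surely:*

i) *$\widehat\alpha_n(\varepsilon_n)\to\alpha$;*

ii) *if $(\hat x_n,\hat y_n)$ are the pairs given by Theorem 4.1* ii) *with parameters $\varepsilon_n$, $\eta_n$, $\delta=n^{-2}$, then every subsequential limit, taken weakly in the second variable, solves* (P$'$).

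*Proof.* For fixed $\varepsilon$ and $\eta$, and $\delta=n^{-2}$, both parts of Theorem 4.1 require $O(\log n)$ observations. So $\varepsilon_n$ and $\eta_n$ can tend to zero slowly enough for $n$ observations to suffice when $n$ is large. By the Borel–Cantelli lemma, both conclusions of that theorem hold almost surely for all large $n$.

Suppose that $x_n\to x$, $y_n\rightharpoonup y$ and $y_n\in\widehat T(x_n,\gamma_n)$ with $\gamma_n\to0$. Passing to the limit for each fixed $z$ gives $y\in\widehat T(x,0)=T(x,0)$. By Theorem 2.1, $f(x,\cdot)$ is sequentially weakly lower semicontinuous. Hence $f(x,y)\le\liminf f(x_n,y_n)$.

By compactness of $U$ and weak compactness of $\Gamma$, it follows that $\widehat\alpha(\gamma)\to\alpha$ as $\gamma\to0$. This proves i). Assertion ii) follows from the same limit argument, because $\hat y_n\in\widehat T(\hat x_n,\varepsilon_n+\eta_n)$ and $f(\hat x_n,\hat y_n)\le\alpha+2\eta_n$. ∎

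The last two examples have no leader's variable.

**Example 4.1 (sparse equilibria).** Let $\Gamma$ lie in the unit ball of $\ell_2$, and suppose that the variational inequality has a solution with at most $s\ge1$ nonzero coordinates. By Proposition 2.1 iv) and Theorem 3.2,

$$O\big(s\log(2/\eta)\,\eta^{-2}\varepsilon^{-2}\big)$$

observations give, with probability at least $3/4$, a point within $\eta$ of $\widehat T(\varepsilon)$ and within $\eta$ of an $s$-sparse vector. The number of ambient coordinates does not appear, not even through its logarithm.

**Example 4.2 (optimistic and pessimistic values).** Let $\Gamma$ be the ball of radius $1/2$ in a Hilbert space, let $\eta=1/40$, and let $\varepsilon\le10^{-4}$.

The least norm of a solution can be approximated, in the sense of $n_{\rm val}$, from $O(\varepsilon^{-2})$ observations in every dimension, because the norm is convex.

The greatest norm of a solution corresponds to $f=-\|\cdot\|$. By Example 2.1 i) and Theorem 3.3, it requires at least $cm/\varepsilon$ observations in dimension $m>80$. In infinite dimension, no finite number of observations suffices for all laws.

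## REFERENCES

[1] R. Alweiss - S. Lovett - K. Wu - J. Zhang, *Improved bounds for the sunflower lemma,* Ann. of Math., 194 (2021), pp. 795-815.

[2] G. Bigi - R. Tomassini, *Approximation and exact penalization in simple bilevel variational problems,* arXiv:2510.18682, 2025.

[3] O. Bousquet - S. Hanneke - S. Moran - N. Zhivotovskiy, *Proper learning, Helly number, and an optimal SVM bound,* Conference on Learning Theory, 2020.

[4] D. Carmon - R. Livni - A. Yehudayoff, *The sample complexity of ERMs in stochastic convex optimization,* arXiv:2311.05398, 2023.

[5] H. Cheng - Y. Zheng - M. Molinaro - A. Basu, *Sample complexity of stochastic optimization with integer variables,* arXiv:2605.07239, 2026.

[6] V. Feldman, *Generalization of ERM in stochastic convex optimization: the dimension strikes back,* arXiv:1608.04414, 2016.

[7] S. Heinrich, *Ultraproducts in Banach space theory,* J. Reine Angew. Math., 313 (1980), pp. 72-104.

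[8] A. Jalilzadeh - F. Yousefian - M. Ebrahimi, *Stochastic approximation for estimating the price of stability in stochastic Nash games,* ACM Trans. Model. Comput. Simul., 34 (2024).

[9] A. Juditsky - A. Nemirovski - C. Tauvel, *Solving variational inequalities with stochastic mirror-prox algorithm,* Stochastic Systems, 1 (2011), pp. 17-58.

[10] D. Kinderlehrer - G. Stampacchia, *An introduction to variational inequalities and their applications,* Academic Press, New York, 1980.

[11] G. Koshevoy - K. Mosler, *Zonoid trimming for multivariate distributions,* Ann. Statist., 25 (1997), pp. 1998-2017.

[12] M.B. Lignola - J. Morgan, *Approximate solutions to variational inequalities and applications,* Le Matematiche, 49 (1994), pp. 281-293.

[13] N. Littlestone - M.K. Warmuth, *Relating data compression and learnability,* Technical report, University of California, Santa Cruz, 1986.

[14] C. McDiarmid, *On the method of bounded differences,* Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148-188.

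[15] A.S. Nemirovski - D.B. Yudin, *Problem complexity and method efficiency in optimization,* Wiley, New York, 1983.

[16] G. Pisier, *Martingales with values in uniformly convex spaces,* Israel J. Math., 20 (1975), pp. 326-350.

[17] G. Pisier, *Remarques sur un résultat non publié de B. Maurey,* Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980-1981, exposé 5.

[18] S. Shalev-Shwartz - O. Shamir - N. Srebro - K. Sridharan, *Learnability, stability and uniform convergence,* J. Mach. Learn. Res., 11 (2010), pp. 2635-2670.

[19] A. Shapiro - H. Xu, *Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation,* Optimization, 57 (2008), pp. 395-418.

[20] J.A. Soloff - R.F. Barber - R. Willett, *Stability via resampling: statistical problems beyond the real line,* arXiv:2405.09511, 2024.
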